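# The Price of Eliminating Reward Hacking in Best-of-N Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-$N$ (BoN) sampling can get worse once $N$ passes a level set by the error of the reward model. Regularized variants avoid this decline at the optimal rate only when tuned to that error, which varies across prompts and is not observed. We determine what it costs to remove the problem, counting the pairwise comparisons sent at inference time to the judge that defines win-rate.

Matching the best of Best-of-$1,\dots,$ Best-of-$N$ on every prompt, with no assumption on the reward model, costs exactly $\sum_{n<N}n^n/(n+1)^{n+1}\approx e^{-1}\ln N$ expected comparisons. When the pairwise error $\varepsilon$ is known, the minimax probability of missing the true top $\delta$-quantile with $K$ comparisons is exactly $\min\{\varepsilon/(\varepsilon+\delta^2),1-\delta\}^{K+1}$. When the error is unknown, a packing number of intervals characterizes every attainable regret curve up to constants. In particular, a learner with $N$ samples and a fixed budget $K$ loses a factor of order $N^{1/(2K+3)}$ against the tuned BoN rate. All lower bounds hold for adaptive algorithms.

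## 1 Introduction

A simple way to spend inference-time compute is to draw $N$ responses from a reference model $\pi_{\rm ref}$ and return the one that a learned reward model $\hat r$ scores highest. This method, Best-of-$N$ (BoN), is widely used [1]. Its main weakness is *reward hacking*: beyond some value of $N$, further samples mostly uncover the mistakes of $\hat r$, and the true reward $r^\star$ falls [2].

Two recent analyses address this weakness. Huang et al. [3] study expected reward under squared error and propose a $\chi^2$-regularized algorithm. Sriraman and Block [4] argue that rewards are observed only through comparisons, and so study *win-rate* under the *pairwise error* $\varepsilon_{\rm pw}$ of $\hat r$. They propose sampling from the top $1/M$ quantile of $\hat r$, with a regret bound whose hacking term $M\varepsilon_{\rm pw}$ does not grow with $N$.

Both methods replace the choice of $N$ by the choice of a regularization parameter, whose best value again depends on the error. Huang et al. note that the onset of hacking may be impossible to know for an individual prompt, and Sriraman and Block note that $M$ must still be tuned. Their framework cannot resolve this difficulty, because an algorithm in it never observes anything that depends on $r^\star$.

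The win-rate formulation suggests which observation to add. Win-rate is defined by a judge, such as a person or a strong model, who compares two responses. The judge is too expensive to rank all $N$ candidates, but may be able to answer a few questions. We ask how many are needed and what they buy. Our first result makes no assumption on the reward model.

**Theorem 1** (Informal statement of Theorems 3 and 4). *To do as well on every prompt as BoN with the best $n\le N$ for that prompt, $e^{-1}\ln N+O(1)$ expected comparisons are necessary and sufficient. The leading constant is unchanged if the reward model is promised to be nearly perfect and the learner need only match the best regret up to a factor $1+o(1)$.*

For $N=1000$, fewer than $3.6$ comparisons suffice on average, using the same $1000$ samples as BoN. The guarantee holds for expected reward and for win-rate against every opponent simultaneously. Our second result gives the exchange rate between reward-model accuracy and comparisons.

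**Theorem 2** (Informal statement of Theorems 5–7). *Suppose the true reward has no ties. With $N$ samples, $K$ comparisons and known pairwise error $\varepsilon$, the minimax win-rate regret is of order*
$$\frac1N+\min\left\{\sqrt{\frac{\varepsilon}{K+1}},\ \frac1{K+1}\right\},$$
*and the minimax probability of missing a given top quantile has a closed form as $N\to\infty$. With unknown error, the cost of any prescribed regret curve is a packing number of intervals, up to constant factors in cost and regret.*

Section 2 gives the setting. Section 3 treats the elimination of reward hacking, and Sections 4 and 5 treat known and unknown error. Section 6 explains the proofs, Section 7 covers stronger opponents and imperfect judges, and Section 8 discusses related work. Complete proofs are in the appendices.

## 2 Preliminaries and Problem Setup

### 2.1 Alignment with a trusted judge

As in [3, 4], we fix a prompt and suppress it. An *instance* consists of a distribution $\pi_{\rm ref}$ on a response space $\mathcal Y$ and measurable functions $\hat r,r^\star:\mathcal Y\to\mathbb R$. Let $\phi_r(y,y')=\mathbf 1\{r(y)>r(y')\}+\frac12\mathbf 1\{r(y)=r(y')\}$. Following [4], the win-rate against an opponent $q$ and the pairwise error are
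$$R_q(\pi)=\mathbb E_{y\sim\pi,\,y'\sim q}\,\phi_{r^\star}(y,y'),\qquad \varepsilon_{\rm pw}=\mathbb E_{y,y'\sim\pi_{\rm ref}}\big|\phi_{\hat r}(y,y')-\phi_{r^\star}(y,y')\big|.$$
We write $R=R_{\pi_{\rm ref}}$ and $\mathcal E_M(\pi\|\mu)=\sup_A\{\pi(A)-M\mu(A)\}$.

**Definition 1** (Audited sample-and-evaluate). The learner draws independent responses from $\pi_{\rm ref}$ and sees their scores under $\hat r$. At any time it may submit two of them to the judge and learn whether $r^\star(y)>r^\star(y')$. It returns one of its samples, $\hat y$, whose law is denoted $\hat\pi$. The learner has *budget* $K$ if it makes at most $K$ comparisons in expectation on every instance.

The case $K=0$ is the framework of [4]. Ties in $\hat r$ are broken by independent uniform labels attached to the samples. In a pool of samples, *proxy rank* refers to $\hat r$ and *true rank* to $r^\star$, with rank $1$ the best. We write $\pi_n$ for the law of Best-of-$n$.

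### 2.2 What does it mean to eliminate reward hacking?

We require the learner to reach the peak of the BoN curve, wherever that peak is.

**Definition 2.** An algorithm is *hack-proof up to $N$* if $R(\hat\pi)\ge\max_{n\le N}R(\pi_n)$ on every instance.

Since an instance describes one prompt, the benchmark chooses $n$ separately for each prompt, with knowledge of $r^\star$. Our algorithm will satisfy a stronger property. We say that $\hat\pi$ *dominates* $\pi$ if $r^\star$ is stochastically at least as large under $\hat\pi$ as under $\pi$. Domination orders the expected rewards, and also the win-rates against every $q$.

### 2.3 How is regret measured?

An instance is *tie-free* if $r^\star(y)$ has no atoms under $\pi_{\rm ref}$. For such instances, define
$$\ell(y)=\pi_{\rm ref}\{y':r^\star(y')>r^\star(y)\},\qquad \mathrm{Reg}(\pi)=\mathbb E_{y\sim\pi}\,\ell(y)=1-R(\pi).$$
The loss $\ell$ is uniform on $[0,1]$ under $\pi_{\rm ref}$, so $\{\ell<\delta\}$ is the true top $\delta$-quantile. Any algorithm using $N$ samples has regret at least $1/(N+1)$, the expected smallest loss among them.

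This regret bounds the regret against every comparator policy, so our results need no coverage assumption. There is no conflict with the lower bound of [4], whose construction has a binary true reward.

## 3 Eliminating Reward Hacking with Few Comparisons

One hack-proof algorithm is immediate. Draw samples one at a time, and whenever $\hat r$ sets a new record, have the judge compare the new response with the current champion. The records include the output of Best-of-$n$ for every $n$, and the expected cost is $\sum_{n=2}^N1/n\approx\ln N$.

The optimal algorithm is cheaper by a factor of $e$. It uses the fact that we need only a response with the *law* of Best-of-$n$. In a pool of size $m$, the proxy-best member of a uniformly random $n$-subset has proxy rank $i$ with probability
$$W_n^m(i)=\binom{m-i}{n-1}\Big/\binom mn .$$

**Audited BoN.** Fix pool sizes $m_1\le\dots\le m_{N-1}$ with $m_n\ge n+1$. Draw one response and make it both the *tracker* and the *champion*. For $n=1,\dots,N-1$:

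1. Enlarge the pool to size $m=m_n$, and let $i$ be the tracker's proxy rank.
2. With probability $\min\{1,W_{n+1}^m(i)/W_n^m(i)\}$, do nothing.
3. Otherwise, move the tracker to a rank drawn proportionally to $(W_{n+1}^m-W_n^m)_+$. Have the judge compare it with the champion, and make the winner the champion.

Return the champion.

Define
$$\Lambda_N=\sum_{n=1}^{N-1}\frac{n^n}{(n+1)^{n+1}},\qquad\text{which satisfies}\qquad\frac{\ln N-1}{e}\le\Lambda_N\le\frac{\ln N}{e}.\tag{1}$$

**Theorem 3.** *The infimum of the budgets of algorithms that are hack-proof up to $N$ is exactly $\Lambda_N$. More precisely:*

*(a) Every such algorithm has budget at least $\Lambda_N$, however many samples it draws.*

*(b) On every instance, Audited BoN dominates $\pi_n$ for every $n\le N$.*

*(c) With $m_n=N$, it uses $N$ samples and has budget $\Lambda_N+1$. With $m_n=Bn$ for an integer $B\ge2$, it uses at most $BN$ samples and has budget $\frac B{B-1}\Lambda_N$.*

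The schedule $m_n=Bn$ does not depend on $N$. The algorithm can therefore be stopped at any time, and the true reward of its answer never decreases along a run.

Part (a) uses exact competitiveness on instances with ties. The next result shows that the constant $1/e$ depends on neither feature, and that an accurate reward model does not lower it.

**Theorem 4.** *Fix $\varepsilon_0>0$ and $\eta\in(0,1)$. Suppose that for each $N$ an algorithm with budget $K_N$ satisfies*
$$\mathrm{Reg}(\hat\pi)\le(1+\eta)\min_{n\le N}\mathrm{Reg}(\pi_n)$$
*on every tie-free instance with $\varepsilon_{\rm pw}\le\varepsilon_0$. Then $\liminf_{N\to\infty}K_N/\ln N\ge e^{-1}-\sqrt\eta$.*

The same question can be asked of any family $\Pi$ of benchmark policies, such as BoN under several reward models. The answer is governed by how well a single distribution can cover $\Pi$ in $\mathcal E_M$-divergence.

**Proposition 1.** *Fix $\pi_{\rm ref}$, $\hat r$ and $\Pi$, and allow the learner to sample from any policy it chooses.*

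*(a) If an algorithm with budget $K$ has $R(\hat\pi)\ge\sup_{\pi\in\Pi}R(\pi)-\eta/2$ for every $r^\star$, then some distribution $\mu$ satisfies $\sup_{\pi\in\Pi}\mathcal E_{K+1}(\pi\|\mu)\le\eta$.*

*(b) If $M\ge1$, $\eta\in(0,1)$ and $\sup_{\pi\in\Pi}\mathcal E_M(\pi\|\mu)\le\eta$, then $M\ln(1/\eta)$ comparisons suffice to obtain $R_q(\hat\pi)\ge\sup_{\pi\in\Pi}R_q(\pi)-2\eta$ for every $r^\star$ and $q$.*

*(c) Suppose $\Pi=\{\pi^{(1)},\dots,\pi^{(N)}\}$ has densities $w_n$ with respect to $\pi_{\rm ref}$, and $n\mapsto w_n(y)$ is unimodal for every $y$. The least budget that ensures $R(\hat\pi)\ge\max_nR(\pi^{(n)})$ for every $r^\star$ is exactly $\sum_{n<N}\mathrm{TV}(\pi^{(n)},\pi^{(n+1)})$.*

Part (c) applies, on any increasing grid of parameters, to the top-quantile policies of [4] and to the KL-regularized policies proportional to $\pi_{\rm ref}e^{\beta\hat r}$. For these families, the price of tuning is the total-variation length of the regularization path.

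## 4 Optimal Performance with Known Error

Comparisons can also take the learner past the best performance available from $\hat r$ alone. The next theorem measures this gain exactly.

**Theorem 5.** *For every $\varepsilon>0$, $\delta\in(0,1)$ and integer $K\ge0$,*
$$\inf\ \sup\ \mathbb P\big(\ell(\hat y)\ge\delta\big)=\min\left\{\frac{\varepsilon}{\varepsilon+\delta^2},\ 1-\delta\right\}^{K+1}.\tag{2}$$
*The infimum is over algorithms with budget $K$ and any number of samples. The supremum is over tie-free instances with $\varepsilon_{\rm pw}\le\varepsilon$.*

Let $a=\delta+\varepsilon/\delta$. When $a<1$, the optimal rule shortlists $K+1$ independent responses from a density that falls linearly in proxy rank and vanishes outside the top fraction $a$. When $a\ge1$, that is, when $\varepsilon\ge\delta(1-\delta)$, it is minimax optimal to ignore the reward model.

**Remark 1.** The formula also covers verifiable tasks. Suppose $r^\star$ is binary with pass rate $\delta$, and $\hat r$ has AUC at least $1-\beta$, where $\beta>0$. The minimax probability of returning an incorrect response is then (2) with $\varepsilon=2\beta\delta(1-\delta)$. See Appendix C.1.

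For expected regret, a familiar rule is optimal up to constants. *Reranking* draws $n$ samples, keeps the $k$ with the highest scores, and returns the judge's favorite among them. It uses $k-1$ comparisons.

**Theorem 6.** *Let $K\ge0$ be an integer and $k=K+1$. On tie-free instances, reranking with $n\ge k$ satisfies*
$$\mathrm{Reg}(\hat\pi)\le\frac1{n+1}+\frac{n\,\varepsilon_{\rm pw}}{2k}.\tag{3}$$
*The minimax regret $\mathrm{Reg}^\star$ with at most $N$ samples, budget $K$ and pairwise error at most $\varepsilon>0$ satisfies*
$$\max\left\{\frac1{N+1},\ \frac14\min\Big\{\sqrt{\frac\varepsilon k},\frac1k\Big\}\right\}\le\mathrm{Reg}^\star\le\frac1{N+1}+\min\Big\{\sqrt{\frac{2\varepsilon}k},\frac1k\Big\}.$$

Thus $K$ comparisons are worth as much as dividing the reward model's error by $K+1$, until $K$ reaches order $1/\varepsilon$. The second term of (3) still grows with $n$, so this rule requires knowledge of $\varepsilon$.

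## 5 Optimal Performance with Unknown Error

A learner that does not know the error must trade its performance at one error level against its performance at another. We now describe all possible trade-offs.

A *specification* is a nonempty set $\mathcal T$ of pairs $(\varepsilon,\delta)$ with $\varepsilon\ge0$ and $1/N\le\delta\le1$. Each pair requests regret of order $\delta$ whenever $\varepsilon_{\rm pw}\le\varepsilon$.

**Definition 3.** A *window* of $\mathcal T$ is an interval $(x,x+\delta]\subseteq(0,1]$ such that $2x\delta\le\varepsilon$ for some $(\varepsilon,\delta)\in\mathcal T$. Let $\nu(\mathcal T)$ be the largest number of pairwise disjoint windows.

A window is a range of proxy quantiles in which a reward model with error $\varepsilon$ can hide the true top $\delta$-quantile.

**Theorem 7.** *Let $\mathcal T$ be any specification, and consider tie-free instances.*

*(a) One algorithm, using $N$ samples and at most $\nu(\mathcal T)-1$ comparisons, has regret at most $40\delta$ whenever $(\varepsilon,\delta)\in\mathcal T$ and $\varepsilon_{\rm pw}\le\varepsilon$.*

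*(b) For every algorithm with budget $K$, there are $(\varepsilon,\delta)\in\mathcal T$ and an instance with $\varepsilon_{\rm pw}\le\varepsilon$ on which its regret is at least $\big(1-\frac{K+1}{\nu(\mathcal T)}\big)\delta$.*

The algorithm in (a) divides the leading proxy ranks into consecutive blocks and sends one random member of each block to the judge. Its shortlist is fixed before any comparison is made. Adaptive querying therefore gains at most constant factors in budget and regret.

Counting windows gives the cost of not knowing the error, for both small and large budgets.

**Corollary 1.** *Consider algorithms with $N$ samples, and guarantees that hold on all tie-free instances.*

*(a) For an integer budget $K$, the best factor $\Gamma$ in a guarantee $\mathrm{Reg}(\hat\pi)\le\Gamma\max\{1/N,\sqrt{\varepsilon_{\rm pw}}\}$ satisfies*
$$\frac{N^{1/(2K+3)}}{2(K+2)}\le\Gamma\le40\,N^{1/(2K+3)}.$$

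*(b) Let $k\ge1$. The guarantee $\mathrm{Reg}(\hat\pi)\le C\max\{1/N,\sqrt{\varepsilon_{\rm pw}/k}\}$ is attainable with $C=40$ and $K\le4k\ln(1+N/k)$. For any $C\ge1$, it requires $K+1\ge k\ln(1+N/k)/(32C^2)$.*

At $K=0$, part (a) is a lower bound in the original framework of [4]. Any algorithm whose parameters do not depend on the error, regularized or not, misses the tuned BoN rate by a factor of order $N^{1/3}$ on some instance. One comparison reduces this factor to $N^{1/5}$, two reduce it to $N^{1/7}$, and $\Theta(\log N)$ are needed to make it constant.

## 6 Proof Techniques

**Lower bounds.** Run the algorithm with a fixed base reward. Let $S$ contain its output and the loser of each comparison, so that $\mathbb E|S|\le K+1$. Now raise the true reward on a set $A$, as in the construction of [4]. Raising the winner of a comparison does not change the answer. Unless $S$ meets $A$, the whole run is therefore unchanged and its output lies outside $A$.

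Each lower bound thus asks how large a random set must be to meet every member of a family of sets. We use all measurable sets for Theorem 3, intervals on a geometric grid for Theorem 4, finely scattered sets for Theorem 5, and windows for Theorem 7.

**Audited BoN.** The tracker follows the laws $\pi_1,\dots,\pi_N$ through a chain of maximal couplings. In a large pool, its expected number of moves approaches the total-variation length of this path. The lower bound is the integral of the pointwise maximum of the densities, minus one. These quantities are equal because the density at each response first rises and then falls with $n$.

**Using the pairwise error.** The pairwise error determines the expected number of inverted pairs in a pool. The sum of the proxy ranks of the good responses is affine in the number of inversions between good and bad responses, which explains the linear weights behind Theorem 5. A response that beats an entire shortlist from below creates one inversion per shortlisted response, which explains the factor $1/k$ in Theorem 6.

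## 7 Performance Against Stronger Opponents and with Imperfect Judges

Theorem 3(b) already covers every opponent. The regret bounds transfer as follows. On a tie-free instance, the set $\{y':r^\star(y')\ge r^\star(y)\}$ has reference mass $\ell(y)$, so its $q$-mass is at most $L\ell(y)+\mathcal E_L(q\|\pi_{\rm ref})$. Hence, for all $q$ and $L\ge1$,
$$1-R_q(\hat\pi)\le L\,\mathrm{Reg}(\hat\pi)+\mathcal E_L(q\|\pi_{\rm ref}).\tag{4}$$

**Corollary 2.** *Let $L\ge2$ and $\varepsilon>0$, and allow any number of samples. The least budget that guarantees win-rate $1/2$ against every opponent with $dq/d\pi_{\rm ref}\le L$, on all tie-free instances with $\varepsilon_{\rm pw}\le\varepsilon$, satisfies*
$$K+1\asymp\max\big\{1,\ \min\{L^2\varepsilon,\ L\}\big\}.$$

*Proof.* Sufficiency follows from (4) and Theorem 6. For necessity, take $q=\pi_{\rm ref}(\cdot\mid\ell<1/L)$. An output with $\ell\ge1/L$ loses to this opponent. By Theorem 5, the worst-case win-rate is therefore at most $(\lceil K\rceil+1)\max\{1/(L^2\varepsilon),1/L\}$. ∎

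A bounded budget thus suffices up to opponent strength $\varepsilon^{-1/2}$. The cost then grows quadratically until strength $1/\varepsilon$, after which the reward model offers no improvement in order.

The judge may itself be imperfect. Suppose it follows a tie-free reward $r'$ with pairwise error $\varepsilon'$ against $r^\star$. Then $\hat r$ has error at most $\varepsilon_{\rm pw}+\varepsilon'$ against $r'$. The output of reranking has density at most $n$ with respect to $\pi_{\rm ref}$, so a change of measure in (3) gives
$$\mathrm{Reg}(\hat\pi)\le\frac1{n+1}+\frac{n(\varepsilon_{\rm pw}+\varepsilon')}{2k}+n\varepsilon'.$$
If the judge instead errs independently with probability at most $1/3$, each comparison can be replaced by a majority of $O(\log N)$ calls. For an algorithm making at most $N$ comparisons, this changes the win-rate by at most $1/N$.

## 8 Discussion and Related Work

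We have determined the cost of eliminating reward hacking in BoN, the value of each comparison when the error is known, and the attainable guarantees when it is not. The upper bounds rely on a judge whose preferences come from a reward function, and they do not extend as written to cyclic preferences. The regret bounds also assume a tie-free true reward. We leave open the exact constant in Theorem 6, and whether noisy judges require the extra logarithm in Section 7.

**Reward hacking in BoN.** Our setting and error measure come from [4], which builds on [3]. Other mitigations use pessimism [5], interpolate between optimistic and pessimistic selection [6], or tune a parameter using ground-truth data [7]. Recent work also estimates BoN performance from labeled data [8, 9], with a sharp logarithmic rate for evaluation across generation budgets in [9]. That work estimates an average curve over prompts. Theorem 3 concerns matching the peak of each prompt's curve, without estimating it.

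**Shortlists and expensive judges.** The closest precursor of Theorem 6 is the Pass@$k$ analysis of Di et al. [10], which obtains a minimax $k^{-1/2}$ gain under squared error and a coverage assumption. Our bounds concern pairwise error, allow adaptive queries, and include an exact tail formula and the cost of unknown error. Shortlisting with a crude model in order to reach a top quantile is the idea of ordinal optimization [11]. Bai and Coester [12] combine cheap and reliable comparisons for exact sorting, and Dorner et al. [13] relate resampling performance to a verifier's ROC curve.

**Techniques.** The integral of the pointwise maximum of a family of densities is Shtarkov's sum [14], and Makur and Singh [15] study its relation to couplings. Changing a sample rarely while preserving its marginal law is the device behind lazy online algorithms [16]. Proposition 1(b) is a form of approximate rejection sampling [17], and the rank-sum identity in Appendix C is that of Mann and Whitney [18].

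## Appendix A: Supporting Lemmas

Fix $\pi_{\rm ref}$, $\hat r$ and a base reward $r_0:\mathcal Y\to[0,1]$. To *lift* a measurable set $A$ is to take $r^\star=r_A:=r_0+2\cdot\mathbf 1_A$.

**Lemma 1.** *For any algorithm with budget $K$, there is a random nonempty finite set $S\subseteq\mathcal Y$ with $\mathbb E|S|\le K+1$ such that, for every measurable $A$,*
$$\mathbb P_{r_A}(\hat y\in A)\le\mathbb P(S\cap A\ne\emptyset).$$

*Proof.* Run the algorithm with true reward $r_0$. For a query asking whether $r^\star(y)>r^\star(y')$, call $y'$ the loser if the answer is yes, and $y$ the loser otherwise. Let $S$ consist of the losers and the output.

Now use the same samples and internal randomness with true reward $r_A$, and suppose $S\cap A=\emptyset$. In each comparison of the original run, the loser's reward is unchanged and the other reward has not decreased. The answer is therefore the same. By induction the two runs coincide, and their common output lies in $S$, hence outside $A$. ∎

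The lemma also holds if each query reveals one numerical value $r^\star(y)$: take $S$ to be the queried responses and the output. All our lower bounds therefore apply to such judges too.

In the *canonical instance*, $\pi_{\rm ref}$ is uniform on $(0,1]$ and $\hat r(t)=r_0(t)=1-t$. We write $|A|$ for the Lebesgue measure of a lifted set. Lifting $A$ gives a tie-free instance in which every response outside $A$ has loss at least $|A|$. A pair $t'<t$ is misordered exactly when $t\in A$ and $t'\notin A$, so
$$\varepsilon_{\rm pw}=2\int_At\,dt-|A|^2.\tag{5}$$
For $A=(x,x+\delta]$, this equals $2x\delta$.

An *inversion* in a pool is an unordered pair on which the proxy and true rankings disagree.

**Lemma 2.** *On a tie-free instance, consider a pool of $n$ samples.*

*(a) The number $I$ of inversions satisfies $\mathbb EI=\binom n2\varepsilon_{\rm pw}$.*

*(b) If $\hat y$ is selected from the pool in any way and has true rank $J$, then $\mathbb E\,\ell(\hat y)\le(2\,\mathbb EJ+32)/n$.*

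*Proof.* (a) A pair tied under $\hat r$ is inverted with probability $1/2$. Each pair is therefore inverted with conditional probability $|\phi_{\hat r}-\phi_{r^\star}|$.

(b) Let $\ell_{(j)}$ be the $j$th smallest loss in the pool. For $2j/n\le s\le1$, the Chernoff bound gives
$$\mathbb P(\ell_{(j)}>s)=\mathbb P(\mathrm{Bin}(n,s)<j)\le e^{-ns/8}.$$
Integrating, $\mathbb E(\ell_{(j)}-2j/n)_+\le8e^{-j/4}/n$. Now use $\ell(\hat y)\le2J/n+\sum_j(\ell_{(j)}-2j/n)_+$ and $\sum_{j\ge1}e^{-j/4}\le4$. ∎

## Appendix B: Proofs for Eliminating Reward Hacking

### B.1 Proof of Proposition 1

(a) Apply Lemma 1 with $r_0\equiv0$, and define the measure $\lambda(A)=\mathbb E|S\cap A|$. Its total mass lies in $[1,K+1]$. Under $r_A$, every policy has win-rate
$$R(\pi)=\tfrac12\big(1-\pi_{\rm ref}(A)+\pi(A)\big).$$
The hypothesis and the lemma therefore give
$$\lambda(A)\ge\pi(A)-\eta\qquad\text{for all }A\text{ and all }\pi\in\Pi.\tag{6}$$
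Take $\mu=\lambda/\lambda(\mathcal Y)$.

(b) Return the judge's favorite among $\lceil M\ln(1/\eta)\rceil$ independent draws from $\mu$. Fix $\pi\in\Pi$ and an upper level set $A$ of $r^\star$, and put $p=(\pi(A)-\eta)_+$. Then $\mu(A)\ge p/M$, so
$$\hat\pi(A)\ge1-\eta^p\ge p(1-\eta)\ge\pi(A)-2\eta.$$
The middle step uses concavity in $p\in[0,1]$. The probability of beating $q$ is a nondecreasing $[0,1]$-valued function of $r^\star(y)$. Integrating over its level sets proves the claim.

(c) By unimodality, $\max_nw_n=w_1+\sum_{n<N}(w_{n+1}-w_n)_+$. Partition $\mathcal Y$ according to which density is largest, and apply (6) with $\eta=0$ on each part. This gives
$$K+1\ge\int\max_nw_n\,d\pi_{\rm ref}=1+\sum_{n<N}\mathrm{TV}(\pi^{(n)},\pi^{(n+1)}).$$
Conversely, generate $Y_n\sim\pi^{(n)}$ as a Markov chain with consecutive terms maximally coupled. Compare $Y_{n+1}$ with the best response so far only when $Y_{n+1}\ne Y_n$. The expected cost is the displayed sum, and the output is at least as good as every $Y_n$. ∎

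### B.2 Proof of Theorem 3

Put $\tau_n=n^n/(n+1)^{n+1}=\max_{0\le u\le1}u^n(1-u)$. Since $(1+1/n)^n\le e$, we have $\tau_n\ge1/(e(n+1))$. Also, for $0<u\le1$,
$$u^n-u^{n+1}=\int_n^{n+1}u^x\ln(1/u)\,dx\le\int_n^{n+1}\frac{dx}{ex}.$$
These bounds prove (1) and show that $\tau_n\le1/(en)$.

(a) Use $\pi_{\rm ref}$ and $\hat r$ from the canonical instance. Then $\pi_n$ has density $w_n(t)=n(1-t)^{n-1}$. The ratio $w_{n+1}/w_n$ decreases in $n$, so the family is unimodal. Moreover, $w_{n+1}>w_n$ exactly when $t<1/(n+1)$, and integrating over this set gives $\mathrm{TV}(\pi_n,\pi_{n+1})=\tau_n$. Apply the lower bound in Proposition 1(c).

(b) We prove the following invariant. At the start of step $n$, conditionally on the unordered pool with its tie-breaking labels, the tracker is distributed as the proxy-best member of a uniformly random $n$-subset.

This holds for $n=1$. When the pool is enlarged, the new samples are independent of the tracker and the old pool. Given the enlarged unordered pool, the old pool is a uniformly random subset of it. A uniform $n$-subset of a uniform subset is uniform, so after enlargement the tracker's rank has conditional law $W_n^m$. Steps 2 and 3 change that law to
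$$\min\{W_n^m,W_{n+1}^m\}+(W_{n+1}^m-W_n^m)_+=W_{n+1}^m,$$
which proves the invariant for $n+1$.

The successive trackers thus have laws $\pi_1,\dots,\pi_N$. The final champion has true reward at least as large as each of them, which proves domination.

(c) Step $n$ uses a comparison with probability $v_n=\mathrm{TV}(W_n^m,W_{n+1}^m)$. Coupling the random subsets so that one contains the other gives $v_n\le1/(n+1)$.

On the support of $W_n^m$, the ratio $W_{n+1}^m(i)/W_n^m(i)$ is proportional to $m-n+1-i$, so it decreases in $i$. The total variation is therefore attained on the $j$ worst ranks for some $j\ge n$. Hence
$$v_n=\frac{\binom jn}{\binom mn}-\frac{\binom j{n+1}}{\binom m{n+1}}=\frac{\binom jn}{\binom mn}\cdot\frac{m-j}{m-n}\le\frac m{m-n}\Big(\frac jm\Big)^n\Big(1-\frac jm\Big)\le\frac m{m-n}\,\tau_n.$$
This proves the claim for $m_n=Bn$.

Now let $m_n=N$. For $n\le N/2$, we have $v_n-\tau_n\le n\tau_n/(N-n)\le2/(eN)$. For $N/2<n<N$, we have $v_n-\tau_n\le(1-e^{-1})/(n+1)\le2(1-e^{-1})/N$. Each range has at most $N/2$ terms, so $\sum_nv_n\le\Lambda_N+1$. ∎

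### B.3 Proof of Theorem 4

It suffices to consider those $N$ for which $K_N\le\ln N$. Let $S$ be the set from Lemma 1 on the canonical instance, and put $\sigma=(\ln N)^{-2}$. All $o(1)$ terms below are as $N\to\infty$, uniformly in $j$.

The interval $(1/2,1]$ contains $\lfloor1/(2\sigma)\rfloor$ disjoint intervals of length $\sigma$. One of them, $G$, satisfies
$$\mathbb P(S\cap G\ne\emptyset)\le\frac{K_N+1}{\lfloor1/(2\sigma)\rfloor}=o(1).$$
Fix $h>0$. Let $x_j=(1+h)^j/N$ and $A_j=(x_j,x_{j+1}]$, for all $j\ge0$ with $x_{j+1}\le\sigma^2$. There are $(1-o(1))\ln N/\ln(1+h)$ such indices. With $n_j=\lfloor1/x_j\rfloor\le N$,
$$\pi_{n_j}(A_j)=(1-x_j)^{n_j}-(1-x_{j+1})^{n_j}=p+o(1),\qquad p:=e^{-1}(1-e^{-h}).$$

Lift $A_j\cup G$. By (5), the pairwise error is at most $2(\sigma+\sigma^2)$, which is below $\varepsilon_0$ for large $N$. A response $t\in A_j$ has loss at most $t$, and any other response has loss at most $t+\sigma^2+\sigma$. The mean of $t$ under $\pi_{n_j}$ is $1/(n_j+1)\le\sigma^2$. Therefore
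$$\mathrm{Reg}(\pi_{n_j})\le\sigma\,(1-p+o(1)).$$
Every response outside $A_j\cup G$ has loss at least $\sigma$, so Lemma 1 gives
$$\mathrm{Reg}(\hat\pi)\ge\sigma\big(1-\mathbb P(S\cap A_j\ne\emptyset)-o(1)\big).$$
The hypothesis now implies $\mathbb P(S\cap A_j\ne\emptyset)\ge p-\eta-o(1)$. Summing over the disjoint sets $A_j$,
$$\liminf_{N\to\infty}\frac{K_N}{\ln N}\ge\frac{(p-\eta)_+}{\ln(1+h)}\ge\frac{p-\eta}h\ge\frac1e-\frac h{2e}-\frac\eta h.$$
Taking $h=\sqrt{2e\eta}$ gives $e^{-1}-\sqrt{2\eta/e}\ge e^{-1}-\sqrt\eta$. ∎

## Appendix C: Proofs for Known Error

### C.1 Proof of Theorem 5

Let $a=\delta+\varepsilon/\delta$. The right side of (2) equals $(1-\delta/\min\{a,1\})^{K+1}$.

**Upper bound.** If $a\ge1$, return the judge's favorite among $K+1$ reference samples.

Suppose $a<1$, and take $n$ large enough that $b=\lceil na\rceil+1\le n$. From a pool of $n$ samples, select proxy rank $i$ with probability $(2b+1-2i)_+/b^2$. These probabilities sum to one.

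Call a response *good* if $\ell<\delta$, and *bad* otherwise. Let $g$ be the number of good responses in the pool. Let $D$ count the pairs in which a bad response has a better proxy rank than a good one. The proxy ranks of the good responses sum to $g(g+1)/2+D$. Dropping the positive part, the conditional probability of selecting a good response is at least
$$\frac{(2b+1)g-g(g+1)-2D}{b^2}=\frac{2bg-g^2-2D}{b^2}.$$
We have $\mathbb Eg=n\delta$ and $\mathbb Eg^2\le n^2\delta^2+n\delta$. Lemma 2(a) gives $2\,\mathbb ED\le n^2\varepsilon$. The selected response is therefore good with probability at least
$$\frac{n\delta\,(2b-na-1)}{b^2}\ge\frac{n\delta}b\ge\frac\delta{a+2/n}.$$
Repeat with $K+1$ independent pools and return the judge's favorite. The failure probability is at most $(1-\delta/(a+2/n))^{K+1}$ on every admissible instance. Let $n\to\infty$.

**Lower bound.** Fix an algorithm, and let $S$ be its set from Lemma 1 on the canonical instance. Choose $a'$ with $\delta<a'<\min\{a,1\}$, and put $p=\delta/a'$.

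Divide $(0,a']$ into $L$ equal cells. Regard each cell as a circle, and choose in it a uniformly rotated arc of relative length $p$, independently across cells and independently of $S$. Let $A$ be the union of these arcs. Every realization satisfies $|A|=\delta$ and
$$2\int_At\,dt\le2\sum_{j=1}^L\frac\delta L\cdot\frac{ja'}L=\delta a'\Big(1+\frac1L\Big).$$
For large $L$ this is at most $\delta a$. By (5), lifting $A$ then gives error at most $\delta a-\delta^2=\varepsilon$.

The points of any fixed finite set lie in distinct cells, or outside $(0,a']$, once $L$ is large. Fatou's lemma and Jensen's inequality give
$$\liminf_{L\to\infty}\mathbb P(S\cap A=\emptyset)\ge\mathbb E(1-p)^{|S|}\ge(1-p)^{K+1}.$$
Responses outside $A$ have loss at least $\delta$. By Lemma 1, the algorithm's worst-case failure probability is thus at least $(1-p)^{K+1}$. Let $a'\uparrow\min\{a,1\}$. ∎

**Proof of Remark 1.** Call the correct responses good. The upper bound uses only that they have mass $\delta$ and that $2\,\mathbb ED\le n^2\varepsilon$, which holds with $\varepsilon=2\beta\delta(1-\delta)$. For the lower bound, use the same $\pi_{\rm ref}$, $\hat r$ and $A$ with base reward $r_0\equiv0$. The lifted reward takes two values, and the right side of (5) equals $2\delta(1-\delta)(1-\mathrm{AUC})$. ∎

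### C.2 Proof of Theorem 6

**Reranking.** Add an opponent drawn from $\pi_{\rm ref}$ to the $n$ samples. Call a member of this enlarged pool a *winner* if it beats the output of reranking on the other $n$ members. By exchangeability, the regret is the expected number of winners divided by $n+1$.

A winner among the top $k+1$ proxy ranks must be the truly best of those $k+1$ responses, so there is at most one. Any other winner beats all of the top $k$ and creates $k$ inversions. Different winners create different inversions. There are therefore at most $1+I/k$ winners, and Lemma 2(a) gives (3).

**Minimax upper bound.** Sending $\min\{N,k\}$ reference samples to the judge gives regret at most $1/(N+1)+1/k$, and exactly $1/(N+1)$ if $N\le k$. It remains to treat the case $N>k$ and $\sqrt{2\varepsilon/k}<1/k$. Then $x=\sqrt{2k/\varepsilon}>2k$, and (3) with $n=\min\{N,\lfloor x\rfloor\}$ gives regret at most
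$$\frac1{N+1}+\frac1x+\frac{x\varepsilon}{2k}=\frac1{N+1}+\sqrt{\frac{2\varepsilon}k}.$$

**Minimax lower bound.** The bound $1/(N+1)$ was noted in Section 2.3. Apply Theorem 5 with $\delta=\frac12\min\{\sqrt{\varepsilon/k},1/k\}$. Both entries of the minimum in (2) are at least $1-1/(2k)$. The worst-case failure probability is therefore at least $1/2$, and the worst-case regret is at least $\delta/2$. ∎

## Appendix D: Proofs for Unknown Error

### D.1 Proof of Theorem 7

**Lemma 3.** *Fix a pool of $N$ responses with distinct true rewards and $I$ inversions. Partition its top $b$ proxy ranks into blocks of size at most $d$, and independently select a uniform member of each block. The best selected response has expected true rank at most $d+\min\{I/b,\,N-b\}$.*

*Proof.* Let $B$ be the top $b$ responses by proxy rank. The true rank of $y\in B$ is its true rank within $B$ plus $o(y)$, the number of responses outside $B$ that beat it.

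Suppose block $c$ has size $d_c$ and contains $g_c$ of the $g$ truly best members of $B$. The selection misses all $g$ of them with probability
$$\prod_c(1-g_c/d_c)\le\prod_c(1-g_c/d)\le(1-1/d)^g.$$
Summing over $g\ge0$ bounds the expected rank within $B$ by $d$.

Next, $\sum_{y\in B}o(y)\le I$. Among the selected responses $y_c$, the best one has the smallest value of $o$. That value is at most $\sum_c(d_c/b)\,o(y_c)$, whose expectation is at most $I/b$. It is also at most $N-b$. ∎

**Part (a).** Call $(\varepsilon,\delta)\in\mathcal T$ *live at* an integer $b\ge0$ if
$$2\delta b/N\le\varepsilon\qquad\text{and}\qquad b+\lceil N\delta\rceil\le N.$$
Every pair is live at $b_0=0$. While some pair is live at $b_j$, choose one that minimizes $\lceil N\delta\rceil$, and set $b_{j+1}=b_j+\lceil N\delta\rceil$.

The chosen pairs give windows $(b_j/N,\,b_j/N+\delta]$ that are pairwise disjoint. The construction therefore produces at most $\nu(\mathcal T)$ blocks $\{b_j+1,\dots,b_{j+1}\}$. The algorithm draws $N$ samples, selects one uniform proxy rank from each block, and returns the judge's favorite. It makes at most $\nu(\mathcal T)-1$ comparisons.

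Fix $(\varepsilon,\delta)\in\mathcal T$ and an instance with $\varepsilon_{\rm pw}\le\varepsilon$. Put $d=\lceil N\delta\rceil\le2N\delta$. Let $b\ge1$ be the first $b_j$ at which this pair is not live. All blocks up to rank $b$ have size at most $d$, because the pair was live when they were chosen.

Since the pair is not live at $b$, either $N-b<d$ or $2\delta b/N>\varepsilon$. In the second case, Lemma 2(a) gives $\mathbb EI/b\le N^2\varepsilon/(2b)\le N\delta\le d$. In both cases, Lemma 3 bounds the expected true rank of the output by $2d\le4N\delta$, since later blocks can only improve it. By Lemma 2(b), the regret is at most $8\delta+32/N\le40\delta$.

**Part (b).** Let $S$ be the set from Lemma 1 on the canonical instance, and take $\nu=\nu(\mathcal T)$ disjoint windows. One of them meets $S$ with probability at most $(K+1)/\nu$. Write it as $A=(x,x+\delta]$, with associated pair $(\varepsilon,\delta)$. Lifting $A$ gives error $2x\delta\le\varepsilon$. With probability at least $1-(K+1)/\nu$, the output lies outside $A$ and has loss at least $\delta$. ∎

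### D.2 Proof of Corollary 1

For $\gamma>0$ and $\delta_0\in[1/N,1]$, consider the specification
$$\mathcal T=\{(\delta^2/\gamma^2,\ \delta):\ \delta_0\le\delta\le1\}.$$
Theorem 7(a) gives regret at most $40\max\{\delta_0,\gamma\sqrt{\varepsilon_{\rm pw}}\}$, the bound being trivial when the maximum exceeds one.

The windows are the intervals $(x,x+\delta]\subseteq(0,1]$ with $\delta\ge\max\{\delta_0,2\gamma^2x\}$. The smallest allowed right endpoint increases with $x$, so packing greedily from the left is optimal. Hence
$$\nu=\max\{j:x_j\le1\},\qquad x_0=0,\qquad x_{j+1}=x_j+\max\{\delta_0,\,2\gamma^2x_j\}.$$

**Part (a).** For $1\le\gamma\le N$ and $\delta_0=\gamma/N$, the recursion gives $x_j=(1+2\gamma^2)^{j-1}\gamma/N$ for $j\ge1$. Put $\theta=N^{1/(2K+3)}$.

Taking $\gamma=\theta$ gives $x_{K+2}>1$. Thus $\nu\le K+1$, which proves the upper bound.

If $\theta\ge2$, take $\gamma=\theta/2$. Then $1+2\gamma^2\le\theta^2$, so $x_{K+2}\le1$ and $\nu\ge K+2$. Theorem 7(b) gives an instance with regret at least
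$$\frac\delta{K+2}\ge\frac\theta{2(K+2)}\max\{1/N,\sqrt{\varepsilon_{\rm pw}}\}.$$
If $\theta<2$, the lower bound follows from regret at least $1/(N+1)$ on an instance with $\varepsilon_{\rm pw}=0$.

**Part (b).** Let $z_j=1+2\gamma^2x_j/\delta_0$. The recursion gives $(1+\gamma^2)z_j\le z_{j+1}\le(1+2\gamma^2)z_j$, with $z_0=1$. Since also $\nu\ge1$,
$$\frac{\ln(1+2\gamma^2/\delta_0)}{2\ln(1+2\gamma^2)}\le\nu\le\frac{\ln(1+2\gamma^2/\delta_0)}{\ln(1+\gamma^2)}.$$
For the upper bound, take $\gamma=k^{-1/2}$ and $\delta_0=1/N$. This gives $\nu\le4k\ln(1+N/k)$.

The lower bound is trivial if $2C>N$, because $k\ln(1+N/k)\le N$. Otherwise, take $\gamma=2C/\sqrt k$ and $\delta_0=2C/N$. The assumed guarantee gives regret at most $\delta/2$ for every pair in $\mathcal T$. Theorem 7(b) then forces
$$K+1\ge\frac\nu2\ge\frac{\ln(1+4CN/k)}{4\ln(1+8C^2/k)}\ge\frac{k\ln(1+N/k)}{32C^2}.\qquad∎$$
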